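# Beyond logarithmic rates in regression with Weibull-type tails: the case of a shared slowly varying function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators of the conditional Weibull-tail coefficient, and the extreme quantile estimators built on them, converge at logarithmic rates. We study how much can be gained when the slowly varying part of the conditional cumulative hazard depends on the covariate only through a multiplicative factor. The attainable accuracy is then governed by the marginal tail of the response. Under a second order bound, Hölder conditions of order $s\le 1$, and mild conditions on the covariate and on the marginal tail, we construct estimators and prove local minimax lower bounds. For the tail coefficient the bounds match up to constants if $s>q/4$, where $q$ is the covariate dimension, or if the marginal tail is no heavier than a lognormal one. A covariate with an exponential tail can make the rate polynomial. For a bounded covariate, conditional quantiles of order $1-n^{-\tau}$ have the optimal relative error $n^{-s/(2s+q)}\ln\ln n$, for every $\tau>0$, at points where the tail coefficient is below its maximum. Without the sharing assumption, logarithmic lower bounds hold.

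**Keywords:** Extreme value statistics, Weibull-type distribution, random covariate, minimax rate, extreme quantile.

## 1 Introduction

Extrapolation in a light-tailed distribution usually begins with an estimate of its Weibull-tail coefficient. When a random covariate $X\in\mathbb R^q$ is observed with the response $Y>0$, the model is

$$\bar F(y;x):=\mathbb P(Y>y\mid X=x)=\exp\big(-y^{1/\theta(x)}\ell^*(y;x)\big),\tag{1}$$

with $\ell^*(\cdot;x)$ slowly varying at infinity. In normalized form,

$$\ell^*(y;x)=c(x)\exp\int_1^y\frac{\varepsilon(u;x)}{u}\,du,\qquad y\ge1,\tag{2}$$

where $\varepsilon(u;x)\to0$ as $u\to\infty$.

Estimation in this model is slow even without covariates, because a sample of size $n$ explores the cumulative hazard only up to about $\ln n$. We refer to Girard (2004) and Diebolt *et al.* (2008) for estimators, and to Mercadier and Soulier (2012) for the minimax optimality of logarithmic rates. For random covariates, de Wet *et al.* (2016) introduced kernel estimators of $\theta(x)$ and a Weissman-type estimator of extreme conditional quantiles. The conditions of their limit theorems force the normalizing sequences of these estimators to be $o(\ln n)$. Functional covariates were treated by Gardes and Girard (2016), and censored responses by Rutikanga and Diop (2021). All these regression methods use only observations whose covariate is close to $x$.

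In this paper we ask how far the results of de Wet *et al.* (2016) can be improved when the function $\varepsilon$ in (2) does not depend on $x$. The functions $\theta$, $c$ and $\varepsilon$ remain unknown and non-parametric. The model contains the strict Weibull regression in their simulation study and, for constant $\theta$, the model of Cox (1972) with a Weibull-type baseline.

A response level that is out of reach at the point of interest $x_0$ may be observed at other covariate values. We show that such observations can be used even though their tail coefficients are different and unknown. Suppose that $|\varepsilon(u)|\le Bu^{-r}$ and that $1/\theta$ and $\ln c$ are Hölder of order $s\in(q/4,1]$. Under the regularity conditions of Section 2, the local minimax rate for $\theta(x_0)$ is then

$$n^{-s/(2s+q)}+\inf_{y\ge1}\Big\{y^{-r}+\big(n\,\mathbb P(Y>y)\big)^{-1/2}\Big\}.\tag{3}$$

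The first term is the regression rate of Stone (1980). The second involves the *marginal* tail of $Y$. Depending on the covariate, it ranges from a power of $\ln n$ to the polynomial rate found by Hall and Welsh (1984) for Pareto-type tails. For extreme quantiles, polynomial rates appear already with a bounded covariate, provided that $\theta(x_0)$ is not the largest value of $\theta$.

Using a covariate to make rare levels observable is the principle of accelerated life testing (Nelson, 1990). In extreme value statistics, tails are pooled over covariate values in the proportional tail model of Einmahl *et al.* (2016), where the index is constant, and in the Cox model with Pareto-type baseline of Grama and Jaunâtre (2019). We are not aware of earlier minimax results for (1) with a shared $\varepsilon$ and a varying $\theta$.

Section 2 treats the tail coefficient and Section 3 the extreme quantiles. The rates are evaluated for three covariate distributions in Section 4, and Section 5 concludes. Proofs are collected in the appendix.

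## 2 Construction and asymptotic properties

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$. We write $L:=\ln n$ and $\alpha(x):=1/\theta(x)$, and $\|\cdot\|$ is the maximum norm. The point $x_0$ and the constants $B\ge1$, $r>0$ and $s\in(0,1]$ are fixed.

**Assumption $(\mathcal S)$** For $y\ge1$ and $x\in\mathbb R^q$, (1) and (2) hold with $\varepsilon(u;x)=\varepsilon(u)$ and $|\varepsilon(u)|\le Bu^{-r}$. Both $\alpha(x)$ and $\alpha(x)+\varepsilon(u)$ lie in $[1/B,B]$. For $\|x-x'\|\le1$,

$$\max\{|\alpha(x)-\alpha(x')|,\ |\ln c(x)-\ln c(x')|\}\le B\|x-x'\|^s.$$

Nothing is assumed about the response below $1$. If $\varepsilon(u)$ is asymptotically a nonzero multiple of $u^{-r}$, the second order parameter of de Wet *et al.* (2016) is $\rho(x)=-r\theta(x)$.

**Assumption $(\mathcal G)$** $X$ has a density that is continuous and positive at $x_0$, and $\mathbb E\exp(\|X\|^{b})<\infty$ for some $b>0$.

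Let $\bar G(z):=\mathbb P(\ln Y>z)$ and $H:=-\ln\bar G$.

**Assumption $(\mathcal M)$** There is $t_0>0$ such that $H(z+t_0)-H(z)\ge1+H(z)/z$ for all large $z$.

This excludes long flat stretches in the marginal tail. It holds for Pareto, lognormal and Weibull marginals, and for the examples of Section 4.

Our construction starts from the identity

$$\Lambda(z;x):=\ln\big(-\ln\bar F(e^z;x)\big)=\ln c(x)+\alpha(x)z+\varphi(z),\qquad z\ge0,\tag{4}$$

where $\varphi(z):=\int_0^z\varepsilon(e^u)\,du$. The covariate enters only through a term that is affine in $z$. Hence, for $j=0,1,\dots$ and $t\in(1,2]$, the contrast

$$\psi_j(t):=\Lambda(j+t;x)-t\Lambda(j+1;x)+(t-1)\Lambda(j;x)\tag{5}$$

does not depend on $x$. It is $O(e^{-rj})$, and telescoping gives

$$\alpha(x_0)=\Lambda(1;x_0)-\Lambda(0;x_0)+\sum_{j\ge0}\psi_j(2).\tag{6}$$

We estimate the first two terms near $x_0$, and each $\psi_j$ wherever responses of size $e^j$ occur.

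Since many small cells will be averaged, we need an almost unbiased estimator of $\ln(-\ln p)$ from $S$ successes in $N$ trials. We use

$$\lambda(S,N):=\sum_{i=1}^N\frac{d_i\binom{N-S}{i}-\binom Si}{i\binom Ni},\qquad d_i:=\int_0^1\frac{t(t+1)\cdots(t+i-1)}{i!}\,dt,$$

with $\lambda(0,0):=0$. Estimating a power series term by term in this way is familiar from entropy estimation, see Zhang (2012).

Choose $a\in(0,1/2]$ with $a<2s/q$, and $\nu\in(a/(2s),1/q)$. The estimator is built in three steps.

1. Let $N$ be the number of $X_i$ in the cube with centre $x_0$ and side $n^{-1/(2s+q)}$, and let $S(z)$ count those with $\ln Y_i>z$. Set $\hat\Lambda(z):=\lambda(S(z),N)$ for $z=0,1$.

2. Use the first $m:=\lfloor n/2\rfloor$ observations as a pilot sample, and let $K_j$ count those with $\ln Y_i>j+2$. Call $j$ *active* if
$$K_j\ge\max\{e^{rj/a},\ \exp(L^{1/3})\}.$$
For active $j$, partition $\mathbb R^q$ into dyadic cubes of side $h_j\in(K_j^{-\nu}/2,K_j^{-\nu}]$. In each cube $I$, count the pilot observations with $\ln Y_i\le j$ and those with $\ln Y_i>j+2$. Let $W_I$ be the smaller count, and retain $I$ if $W_I\ge L^2$.

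3. Among the remaining observations, let $N_I$ count those with $X_i\in I$, and $S_I(z)$ those that also have $\ln Y_i>z$. Put $\hat\Lambda_I(z):=\lambda(S_I(z),N_I)$ and, summing over retained cubes,
$$\hat\psi_j(t):=\frac{\sum_IW_I\{\hat\Lambda_I(j+t)-t\hat\Lambda_I(j+1)+(t-1)\hat\Lambda_I(j)\}}{\sum_IW_I}.$$
Set $\hat\psi_j:=0$ if $j$ is not active or no cube is retained.

Following (6), we define $1/\hat\theta_n(x_0)$ as the projection of $\hat\Lambda(1)-\hat\Lambda(0)+\sum_j\hat\psi_j(2)$ on $[1/(2B),2B]$.

The rate depends on the marginal tail, so we state optimality locally. Fix a law $P_0$ satisfying the three assumptions, and mark its characteristics with the index $0$. For large $n$, let $z_n(a)$ be the positive solution of

$$\big(n\bar G_0(z)\big)^{-a}=e^{-rz},$$

and put $z_n:=z_n(1/2)$ and $\delta_n:=n^{-s/(2s+q)}$. Then $z_n(a)\to\infty$ and $z_n(a)\le z_n\le L/(2r)$. The quantity (3) is of the order $\delta_n+e^{-rz_n}$.

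Let $\mathcal N_n$ be the set of laws that have the covariate distribution of $P_0$, satisfy $(\mathcal S)$ with $2B$ in place of $B$, and obey

$$\sup_x|\ln c(x)-\ln c_0(x)|\le1,\qquad\sup_x|\alpha(x)-\alpha_0(x)|\le1/z_n.$$

This set contains $P_0$, and its radius $1/z_n$ is of much larger order than (3). The estimator does not use $P_0$.

**Theorem 1** *Let $P_0$ satisfy $(\mathcal S)$, $(\mathcal G)$ and $(\mathcal M)$, and let $a\in(0,1/2]$ with $a<2s/q$. Then*

$$\sup_{P\in\mathcal N_n}\Big(\mathbb E_P\big[\hat\theta_n(x_0)-\theta(x_0)\big]^2\Big)^{1/2}=O\big(\delta_n+e^{-rz_n(a)}\big).$$

**Theorem 2** *Let $P_0$ satisfy $(\mathcal S)$, $(\mathcal G)$ and $(\mathcal M)$. There is $\kappa>0$ such that, for large $n$, every estimator $\tilde\theta_n$ satisfies*

$$\sup_{P\in\mathcal N_n}P\Big(|\tilde\theta_n-\theta(x_0)|\ge\kappa\big(\delta_n+e^{-rz_n}\big)\Big)\ge\frac14 .$$

The two bounds have the same order if

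$$s>q/4\ \text{ and }\ a=1/2,\qquad\text{or}\qquad\liminf_{z\to\infty}H_0(z)/z^2>0.\tag{7}$$

In the second case $s$, $q$ and the admissible value of $a$ are arbitrary. Indeed $H_0(z_n(a))=L-rz_n(a)/a$, and by $(\mathcal M)$ each further step of length $t_0$ raises $H_0$ by at least a fixed multiple of $z_n(a)$. Since $H_0(z_n)<L$, this gives $z_n-z_n(a)=O(1)$.

## 3 Upper extreme quantile estimation

Let $Q(\cdot;x)$ be the conditional quantile function, let $\beta_n\to0$, and put $w_n:=\ln(-\ln\beta_n)$. For large $n$, $\ln Q(1-\beta_n;x_0)$ is the solution of $\Lambda(z;x_0)=w_n$. We extend $\hat\Lambda$ to $[1,\infty)$ by the recursion

$$\hat\Lambda(j+t):=t\hat\Lambda(j+1)-(t-1)\hat\Lambda(j)+\hat\psi_j(t),\qquad j=0,1,\dots,\quad t\in(1,2].\tag{8}$$

This function need not be monotone, so we invert it by rearrangement, as in Chernozhukov *et al.* (2010). Let $J$ be the first integer $j\ge1$ with $\hat\Lambda(j)\ge w_n+1$, or $J:=1$ if there is none, and set

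$$\ln\hat Q_n:=1+\int_1^J\mathbf 1\{\hat\Lambda(z)\le w_n\}\,dz.$$

The rates are expressed through $u_n:=\theta_0(x_0)w_n$ and the nondecreasing function

$$\Delta_n(z;a):=z\delta_n+\frac{1+(z-z_n(a))_+}{\big(n\bar G_0(\min\{z,z_n(a)\})\big)^{a}}.$$

**Theorem 3** *Under the assumptions of Theorem 1 there are $t,C>0$ such that, with $\Delta:=\Delta_n(u_n+t;a)$, for large $n$ and all $M>0$,*

$$\sup_{P\in\mathcal N_n}P\left(\Big|\ln\frac{\hat Q_n}{Q(1-\beta_n;x_0)}\Big|>M\Delta\right)\le C\Big(\frac1M+\Delta^2\Big).$$

**Theorem 4** *Under the assumptions of Theorem 2 there are $t,\kappa>0$ such that, for large $n$, every positive estimator $\tilde Q_n$ satisfies*

$$\sup_{P\in\mathcal N_n}P\left(\Big|\ln\frac{\tilde Q_n}{Q(1-\beta_n;x_0)}\Big|\ge\kappa\,\Delta_n(u_n-t;1/2)\right)\ge\frac14 .$$

For $a=1/2$ the two rates differ only by a bounded shift of $u_n$, which amounts to raising $\beta_n$ to a fixed power. Note also that

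$$\Delta_n(z;a)\le(1+z)(\delta_n+e^{-rz_n(a)}),\qquad \Delta_n(z;1/2)\ge z(\delta_n+e^{-rz_n})-z_ne^{-rz_n}.$$

Therefore, under (7), the relative error can be made to vanish in probability, uniformly on $\mathcal N_n$, if and only if

$$(\delta_n+e^{-rz_n})\ln(-\ln\beta_n)\to0.\tag{9}$$

The next result shows that the gain disappears when $\varepsilon$ may depend on $x$, however heavy the marginal tail is.

**Proposition 1** *Let $P_0$ satisfy $(\mathcal S)$, and let $\liminf(-\ln\beta_n)/L>1$. There are laws $P_n$ with the following properties.*

*(i) They have the covariate distribution of $P_0$ and satisfy $(\mathcal S)$ with constant $2B$, except that $\varepsilon(u;x)$ depends on $x$. This function is Hölder of order $s$ in $x$, uniformly in $u$ and $n$.*

*(ii) The total variation distance between $P_0^{\otimes n}$ and $P_n^{\otimes n}$ tends to zero.*

*(iii) For some $\kappa>0$ and all large $n$, both $\theta(x_0)$ and $\ln Q(1-\beta_n;x_0)$ differ under $P_0$ and $P_n$ by at least $\kappa L^{-r\theta_0(x_0)}$.*

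It also matters *which* slowly varying function is shared. Model (1) has the equivalent quantile form $Q(1-e^{-v};x)=v^{\theta(x)}\ell(v;x)$. Suppose instead that $\ell(v;x)=c(x)\ell(v)$, so that $Y=c(X)\mathcal E^{\theta(X)}\ell(\mathcal E)$ with $\mathcal E$ standard exponential and independent of $X$. The usual univariate two-point argument then applies.

For $\rho<0$ and $\delta=(2L)^\rho$, replace $\theta$ by $\theta+\delta$ and $\ell(v)$ by $\ell(v)\min\{v,2L\}^{-\delta}$. This changes $v\ell'(v)/\ell(v)$ by at most $v^\rho$. It changes the sample only if some $\mathcal E_i>2L$, an event of probability at most $1/n$. An error of order $L^\rho$ is thus unavoidable, whatever the covariate distribution.

## 4 Examples

Let $P_0$ satisfy $(\mathcal S)$ and $(\mathcal G)$. We consider three settings.

- **Bounded covariate.** The support of $X$ is compact. The maximum $\theta^*$ of $\theta_0$ on the support is attained at a point $x^*$ with $\mathbb P(\|X-x^*\|\le h)\ge h^{b'}$ for some $b'>0$ and all small $h$.
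- **Gaussian covariate.** Here $q=1$, $X$ is standard normal, $c_0(x)=e^{-\sigma x}$ with $\sigma>0$, and $\theta_0(x)=\theta_\infty$ for all large $x$.
- **Exponential-tailed covariate.** Here $q$, $c_0$ and $\theta_0$ are as in the Gaussian setting, $\mathbb P(X>x)\asymp e^{-x}$ as $x\to\infty$, and $s>1/4$.

We take $a>s/(2s+q)$, which is always possible, and $a=1/2$ in the third setting. A rate is called *optimal* if our estimator attains it in probability, uniformly on $\mathcal N_n$, and it is a lower bound in the sense of Theorems 2 and 4.

**Corollary 1** *Assumption $(\mathcal M)$ and condition (7) hold in the three settings. The optimal rates for $\theta(x_0)$ are, respectively,*

$$(\ln n)^{-r\theta^*},\qquad\Big(\sqrt{\ln n}\;e^{\sigma\sqrt{2\ln n}}\Big)^{-r\theta_\infty},\qquad n^{-s/(2s+1)}+n^{-r\gamma/(2r\gamma+1)},$$

*where $\gamma:=\sigma\theta_\infty$.*

These should be compared with the bound $(\ln n)^{-r\theta_0(x_0)}$ of Proposition 1. In the third setting every conditional distribution is of Weibull-type and yet the rate is polynomial. By (9), consistent extrapolation then reaches $\beta_n=\exp(-\exp(n^{\eta}))$ for small $\eta>0$.

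**Corollary 2** *(i) In the bounded setting, if $-\ln\beta_n=o\big(L^{\theta^*/\theta_0(x_0)}\big)$, the optimal rate for $\ln Q(1-\beta_n;x_0)$ is*

$$n^{-s/(2s+q)}\ln(-\ln\beta_n).$$

*If $(-\ln\beta_n)/L^{\theta^*/\theta_0(x_0)}\to\infty$, no estimator has a rate of smaller order than $L^{-r\theta^*}$ uniformly on $\mathcal N_n$.*

*(ii) For $\beta_n=n^{-\tau}$ with any $\tau>0$, the optimal rate is $n^{-s/(2s+q)}\ln\ln n$ in the two unbounded settings, and in the bounded setting if $\theta_0(x_0)<\theta^*$.*

Polynomially small $\beta_n$ is the range of the Weissman-type estimator of de Wet *et al.* (2016), so part (ii) replaces a logarithmic rate by a polynomial one.

In their first simulation setting $X$ is uniform on $(0,1)$, $\theta^*\approx0.49$ and $\theta_0(0.1)\approx0.22$. Their strict Weibull model satisfies $(\mathcal S)$ with $s=1$, once $\theta_0$ is extended by constants. At $x_0=0.1$, even the quantile with $\beta_n=\exp(-(\ln n)^2)$ is therefore estimated with relative error of order $n^{-1/3}\ln\ln n$, without knowledge of $\varepsilon$. Their extended Weibull model does not satisfy $(\mathcal S)$.

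## 5 Conclusion

When the slowly varying part of the cumulative hazard is shared up to a factor, inference on a conditional Weibull-type tail is limited by the range of the whole sample of responses. Under (7) we obtained the optimal rate for the tail coefficient and the exact range of consistent extrapolation.

For $s\le q/4$ and marginal tails heavier than lognormal, our upper and lower bounds need not match, and we do not know which should be improved. The same threshold occurs in non-parametric variance estimation (Cai *et al.*, 2009). The estimators use $r$, $s$ and $B$, and we have not studied their finite sample behavior.

## Appendix

Below, $C$ and $\kappa$ are positive constants that may change from line to line. Statements hold for large $n$, uniformly in $P\in\mathcal N_n$. We write $\zeta:=z_n(a)$, $k(z):=n\bar G(z)$ and $k_0(z):=n\bar G_0(z)$, and $\|\cdot\|_2$ is the $L^2(P)$ norm. The slope of $\Lambda(\cdot;x)$ lies in $[1/(2B),2B]$, and that of $\Lambda_0(\cdot;x)$ in $[1/B,B]$.

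Assumption $(\mathcal M)$ implies

$$\bar G_0(z+u)\le Ce^{-\kappa u}\bar G_0(z),\qquad z,u\ge0.\tag{10}$$

For $0\le z\le2z_n$, (4) gives $|\Lambda-\Lambda_0|\le3+3B/r$. With $t_1:=B(3+3B/r)$, it follows on this range that

$$k(z)\ge k_0(z+t_1),\qquad\text{and}\qquad k(z)\le k_0(z-t_1)\ \text{ if }z\ge t_1.\tag{11}$$

We first collect the properties of the marginal tail that are needed.

**Lemma 1** *Let $t_2:=t_0+t_1$. Then*

*(i) $k(z+u)\le Ce^{-\kappa u}k(z)$ for $0\le z\le z+u\le2\zeta$;*

*(ii) $k(\zeta+t_2)\le e^{r\zeta/a}$ and $k(\zeta-t_2)\ge\max\{e^{r\zeta/a},e^{\kappa\sqrt L}\}$;*

*(iii) $\mathbb E\min\{F(e^j;X),\bar F(e^{j+2};X)\}\ge\kappa\bar G(j+2)$ for $0\le j\le3\zeta/2$, where $F=1-\bar F$.*

**Proof of Lemma 1**

Part (i) is trivial for $u<2t_1$, and follows from (10) and (11) otherwise.

For (ii), recall that $k_0(\zeta)=e^{r\zeta/a}$. Applying $(\mathcal M)$ at $z=\zeta-t_0$ gives $(1+1/z)H_0(z)\le H_0(\zeta)\le L$. Hence

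$$\ln k_0(\zeta-t_0)\ge\max\{r\zeta/a,\ L/(\zeta+1)\}\ge\kappa\sqrt L.$$

Both claims now follow from (11).

For (iii), let $A:=\{x:\Lambda(j+T;x)\le0\}$. By (i), a large fixed $T$ gives

$$\mathbb P(X\in A)\le e\,\bar G(j+T)\le\bar G(j+2)/2.$$

Outside $A$ we have $\Lambda(j;x)\ge-2BT$, so $F(e^j;x)\ge\kappa$. The expectation is therefore at least $\kappa\{\bar G(j+2)-\mathbb P(X\in A)\}$. $\square$

The next two lemmas deal with a single cube.

**Lemma 2** *Let $S$ be binomial with parameters $N\ge1$ and $p\in(0,1)$, and let $\pi:=\min\{p,1-p\}$. Then $|\lambda(S,N)|\le1+\ln N$,*

$$|\mathbb E\lambda(S,N)-\ln(-\ln p)|\le\frac{e^{-N\pi}}{N\pi},\qquad\mathbb V\mathrm{ar}\,\lambda(S,N)\le\frac8{N\pi}.$$

**Proof of Lemma 2**

The first bound holds because $0<d_i\le1$. For $0<u<1$,

$$u\frac{d}{du}\ln\frac{-\ln(1-u)}u=\int_0^1(1-u)^{-t}dt-1=\sum_{i\ge1}d_iu^i.$$

Integrating, taking $u=1-p$ and expanding $\ln(1-p)$, we obtain

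$$\ln(-\ln p)=\sum_{i\ge1}\frac{d_i(1-p)^i-p^i}{i}.$$

The mean of $\lambda(S,N)$ is the sum of the first $N$ terms. The remainder is at most $\sum_{i>N}(1-\pi)^i/i\le e^{-N\pi}/(N\pi)$ in absolute value.

Since $1/\{i\binom Ni\}=\int_0^1t^{i-1}(1-t)^{N-i}dt$, we have $\sum_i\binom l{i-1}/\{i\binom Ni\}=1/(N-l)$ for $0\le l<N$. Pascal's rule then gives

$$0\le\lambda(l,N)-\lambda(l+1,N)\le\frac1{l+1}+\frac1{N-l}.$$

Let $S'$ be binomial with parameters $N-1$ and $p$. The Efron–Stein inequality (Boucheron *et al.*, 2013, Theorem 3.1) yields

$$\mathbb V\mathrm{ar}\,\lambda(S,N)\le Np(1-p)\,\mathbb E\Big(\frac1{S'+1}+\frac1{N-S'}\Big)^2.$$

Now use $\mathbb E(S'+1)^{-2}\le2\,\mathbb E\{(S'+1)(S'+2)\}^{-1}\le2/(Np)^2$ and the symmetric bound for $N-S'$. $\square$

**Lemma 3** *Let $I$ be a cube of side $h\le1$ with $\mathbb P(X\in I)>0$. For $z\ge0$ put*

$$p_I(z):=\mathbb P(\ln Y>z\mid X\in I),\quad V:=-\ln p_I(z),\quad\Lambda_I(z):=\ln V,\quad\omega:=2B(1+z)h^s.$$

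*Then $|\Lambda_I(z)-\Lambda(z;x)|\le\omega$ for $x\in I$. If $(1+V)\omega\le1$, then also*

$$\big|\Lambda_I(z)-\mathbb E[\Lambda(z;X)\mid X\in I]\big|\le C(1+V)\omega^2.$$

**Proof of Lemma 3**

The oscillation of $\Lambda(z;\cdot)$ on $I$ is at most $\omega$, and $\Lambda_I(z)$ lies between its infimum and supremum. This is the first claim.

Condition on $X\in I$, and let $D:=\Lambda(z;X)-\Lambda_I(z)$ and $U:=V(e^D-1)$. Then $\mathbb Ee^{-U}=1$ and $|U|\le2V\omega\le2$. Taylor's formula gives $|\mathbb EU|\le CV^2\omega^2$, that is, $|\mathbb E(e^D-1)|\le CV\omega^2$. Since $|e^D-1-D|\le\omega^2$, the second claim follows. $\square$

We can now bound the errors $R_j(t):=\hat\psi_j(t)-\psi_j(t)$. Fix $t_3\ge t_2+2$ with $e^{rt_3/a}\ge9$, and define

$$\sigma_j:=k(j+2)^{-a}\ \text{ if }j\le\zeta-t_3,\qquad\sigma_j:=e^{-rj}\ \text{ otherwise}.$$

By Lemma 1(i) and (ii),

$$\sigma_j\le Ce^{-r\zeta}e^{-\kappa|j-\zeta|},\qquad j\ge0.\tag{12}$$

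**Lemma 4** *For all $j\ge0$ and $t\in(1,2]$, $\|R_j(t)\|_2\le C\sigma_j$.*

**Proof of Lemma 4**

If $j$ is not active, then $|R_j(t)|=|\psi_j(t)|\le Ce^{-rj}$. No $j>aL/r$ is ever active, so we may assume $j\le aL/r$. Then $\sigma_j\ge n^{-1/2}$, and $|R_j(t)|\le CL$ by Lemma 2. Events of probability $O(n^{-4})$ can therefore be discarded.

*The pilot sample.* Let $M_n:=\lceil(5L)^{1/b}\rceil+1$ and $\mathcal B:=[-M_n,M_n)^q$. By $(\mathcal G)$, $\mathbb P(X\notin\mathcal B)\le Cn^{-5}$. Consider $K_j$, together with the two pilot counts of step 2 for every dyadic cube in $\mathcal B$ with side in $[1/n,1]$. There are polynomially many such counts. By Bernstein's inequality, a binomial count with mean $\mu$ deviates from it by more than $\mu/2+L^{3/2}$ with probability at most $2\exp(-\kappa L^{3/2})$.

We may thus condition on a pilot sample with two properties. All its covariates lie in $\mathcal B$. Each of the above counts is within a factor $3$ of its mean whenever the count or the mean is at least $L^2$.

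If $j\le\zeta-t_3$, then $K_j\ge k(j+2)/9$, and $j$ is active by Lemma 1(ii). If $j$ is active, then $e^{rj/a}\le K_j\le3k(j+2)$, and Lemma 1(ii) forces $j\le\zeta+t_3\le3\zeta/2$. In all cases an active $j$ has $K_j^{-a}\le C\sigma_j$. It remains to prove that the conditional $L^2$ error for an active $j$ is at most $CK_j^{-a}$. Note that every fixed power of $L$ is $K_j^{o(1)}$.

*The total weight.* Let $\mu_I$ be the smaller of the means of the two counts defining $W_I$. A retained cube has $\mu_I\ge W_I/3$. A cube in $\mathcal B$ with $\mu_I\ge3L^2$ is retained and has $W_I\ge\mu_I/3$. By Lemma 1(iii),

$$\sum_{I\subset\mathcal B}\mu_I\ge m\,\mathbb E\min\{F(e^j;X),\bar F(e^{j+2};X)\}-m\,\mathbb P(X\notin\mathcal B)\ge\kappa K_j.$$

Cubes with $\mu_I<3L^2$ contribute at most $3L^2(4M_n)^qK_j^{q\nu}=o(K_j)$ to this sum, because $q\nu<1$. Hence the retained cubes satisfy $\sum_IW_I\ge\kappa K_j$.

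*The approximation error.* Let $I$ be retained and $z\in[j,j+2]$. Since $\mu_I\ge1$, we have $-\ln p_I(z)\le L$. Lemma 3 applies with $\omega\le CLK_j^{-s\nu}$. By (4), the contrast (5) of $z\mapsto\mathbb E[\Lambda(z;X)\mid X\in I]$ equals $\psi_j(t)$. As $2s\nu>a$,

$$|\Lambda_I(j+t)-t\Lambda_I(j+1)+(t-1)\Lambda_I(j)-\psi_j(t)|\le CL^3K_j^{-2s\nu}\le K_j^{-a}.$$

*The sampling error.* Outside an event of probability at most $n\exp(-\kappa L^2)$, every retained cube has $N_I\ge m\,\mathbb P(X\in I)/3$. Then

$$N_I\min\{p_I(z),1-p_I(z)\}\ge\mu_I/3\ge W_I/9,\qquad z\in[j,j+2].$$

Condition on the cubes in which the remaining observations fall. The variable $S_I(z)$ is binomial with parameters $N_I$ and $p_I(z)$, and different cubes are independent. By Lemma 2, the estimated contrast in $I$ has an additional bias of at most $Ce^{-L^2/9}$ and a variance of at most $C/W_I$. The weighted average therefore has variance at most $C/\sum_IW_I\le C/K_j\le CK_j^{-2a}$. $\square$

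**Proof of Theorem 1**

Put $e_z:=\hat\Lambda(z)-\Lambda(z;x_0)$ for $z=0,1$. By $(\mathcal G)$, the count in step 1 satisfies $N\ge\kappa\delta_n^{-2}$ outside an event of probability at most $\exp(-\kappa\delta_n^{-2})$. The two exceedance probabilities in that cube are bounded away from $0$ and $1$. Lemma 2 and the first part of Lemma 3 give

$$\|e_0\|_2+\|e_1\|_2\le C\delta_n.\tag{13}$$

By (6), Lemma 4 and (12),

$$\|1/\hat\theta_n(x_0)-\alpha(x_0)\|_2\le C\delta_n+C\sum_j\sigma_j\le C(\delta_n+e^{-r\zeta}).$$

Taking reciprocals is a Lipschitz map on $[1/(2B),2B]$, which completes the proof. $\square$

For the lower bounds we use the two-point method (Tsybakov, 2009, Chapter 2). Let $d_H^2:=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. If $nd_H^2\le1/4$, the laws of the two samples are at total variation distance at most $1/2$. Under one of them, any estimator then errs by at least half the difference of the two target values with probability at least $1/4$.

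**Lemma 5** *Let $v\ge0$ and $0\le\delta(x)\le1$. Let $P_1$ have the covariate distribution of $P_0$, agree with $P_0$ on $\{Y\le1\}$, and satisfy*

$$\Lambda_1(z;x)=\Lambda_0(z;x)+\delta(x)(z-v)_+,\qquad z\ge0.\tag{14}$$

*Then, with $y_-:=\max\{-y,0\}$,*

$$d_H^2\le C\,\mathbb E\Big[\delta^2(X)\bar F_0(e^v;X)\big\{1+(\Lambda_0(v;X)_-)^2\big\}\Big].$$

**Proof of Lemma 5**

Fix $x$ and put $\Lambda^{(t)}(z):=\Lambda_0(z;x)+t(z-v)_+$. On $z>v$ the corresponding density of $\ln Y$ is $f_t=\partial_z\Lambda^{(t)}\exp(\Lambda^{(t)}-e^{\Lambda^{(t)}})$, and

$$\partial_t\ln f_t(z)=\frac1{\partial_z\Lambda^{(t)}(z)}+(z-v)\big(1-e^{\Lambda^{(t)}(z)}\big).$$

Let $V:=e^{\Lambda_0(v;x)}$. For every $t\ge0$, the event $\{\ln Y>v\}$ has probability $e^{-V}$. Given this event, $e^{\Lambda^{(t)}(\ln Y)}=V+\mathcal E$ with $\mathcal E$ standard exponential, and $\ln Y-v\le B\ln(1+\mathcal E/V)$. Treating $V\ge1$ and $V<1$ separately, we find

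$$(1+V+\mathcal E)\ln(1+\mathcal E/V)\le C(1+\mathcal E)^2\{1+(\ln V)_-\}.$$

Thus $\int_v^\infty(\partial_t\ln f_t)^2f_t\,dz\le Ce^{-V}\{1+((\ln V)_-)^2\}$. Apply the Cauchy–Schwarz inequality to

$$\sqrt{f_{\delta(x)}}-\sqrt{f_0}=\frac12\int_0^{\delta(x)}(\partial_t\ln f_t)\sqrt{f_t}\,dt,$$

and integrate over $z$ and $x$. $\square$

**Proof of Theorem 2**

We use two alternatives of the form (14), with a small fixed $\eta\in(0,1]$. Both keep $c=c_0$.

*Alternative A.* Take $v=0$ and $\delta(x)=\eta(\delta_n-\|x-x_0\|^s)_+$. This means $\alpha_1=\alpha_0+\delta(\cdot)$ and $\varepsilon_1=\varepsilon_0$. The function $\delta(\cdot)$ is Hölder with constant $\eta$, and $\delta_n\le1/z_n$, so $P_1\in\mathcal N_n$. By Lemma 5 and $(\mathcal G)$,

$$nd_H^2\le C\eta^2n\delta_n^{2+q/s}=C\eta^2.$$

*Alternative B.* Take $v\in[0,z_n]$ and the constant $\delta=\eta k_0(v)^{-1/2}$. This means

$$\alpha_1=\alpha_0+\delta,\qquad\varepsilon_1(u)=\varepsilon_0(u)-\delta\,\mathbf 1\{u\le e^v\}.$$

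Since $\delta\le e^{-rz_n}\le\min\{e^{-rv},1/z_n\}$, again $P_1\in\mathcal N_n$. For $u\ge0$, (10) gives

$$\mathbb P(\Lambda_0(v;X)\le-u)\le\mathbb P(\Lambda_0(v+u/B;X)\le0)\le e\,\bar G_0(v+u/B)\le Ce^{-\kappa u}\bar G_0(v).$$

Hence $\mathbb E(\Lambda_0(v;X)_-)^2\le C\bar G_0(v)$, and Lemma 5 yields $nd_H^2\le C\delta^2k_0(v)=C\eta^2$, uniformly in $v$.

Choose $\eta$ with $C\eta^2\le1/4$. Alternative A changes $\theta(x_0)$ by at least $\kappa\delta_n$. Alternative B with $v=z_n$ changes it by at least $\kappa e^{-rz_n}$. For each $n$ we use the larger change. $\square$

**Proof of Theorem 3**

Write $\Lambda(z)$ for $\Lambda(z;x_0)$. By (5) and (8), for $u=j+t$ with $t\in(1,2]$,

$$\hat\Lambda(u)-\Lambda(u)=(1-u)e_0+ue_1+\sum_{i<j}(u-i-1)R_i(2)+R_j(t).$$

For $z\ge1$ let

$$D(z):=z(|e_0|+|e_1|)+\sum_{i\le z}(z-i+1)|R_i(2)|.$$

The error is at most $D(z)$ at every integer in $[1,z]$, and at most $D(z)+|R_j(t)|$ at any other point $j+t\le z$.

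If $z\le\zeta-t_3$, Lemma 1(i) and (11) give

$$\sum_{i\le z}(z-i+1)\sigma_i\le Ck(z+2)^{-a}\le Ck_0(z+t_3)^{-a}.$$

If $z>\zeta-t_3$, (12) bounds the same sum by $Ce^{-r\zeta}\{1+(z-\zeta)_+\}$. With (13) and Lemma 4, we obtain in both cases

$$\|D(z)\|_2+\sup_{1\le u\le z}\|\hat\Lambda(u)-\Lambda(u)\|_2\le C\Delta_n(z+t_3;a).\tag{15}$$

Let $z^*:=\ln Q(1-\beta_n;x_0)$ and $z':=z^*+4B+1$. By (4), $z^*=\theta(x_0)w_n+O(1)$, so $|z^*-u_n|\le C(1+u_n/z_n)$. If $u_n\le2z_n$, this difference is bounded. If $u_n>2z_n$, then $z^*\sim u_n$, and both $\Delta_n(z'+t_3;a)$ and $\Delta_n(u_n;a)$ are of order $u_n(\delta_n+e^{-r\zeta})$. For a large enough constant $t$ in the theorem, the right side of (15) at $z=z'$ is therefore at most $C\Delta$.

In particular $P(D(z')\ge1)\le C\Delta^2$. Suppose that $D(z')<1$. Some integer in $[z^*+4B,z']$ has $\Lambda\ge w_n+2$, so $J\le z'$. Moreover $\Lambda(J)>w_n$, so $J>z^*$. Consequently $z^*=1+\int_1^J\mathbf 1\{\Lambda(u)\le w_n\}du$, and

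$$|\ln\hat Q_n-z^*|\le\int_1^{z'}\mathbf 1\Big\{|\hat\Lambda(u)-\Lambda(u)|\ge\frac{|u-z^*|}{2B}\Big\}du.$$

By (15) and Chebyshev's inequality, the mean of this integral is at most $\int_{\mathbb R}\min\{1,C\Delta^2/u^2\}du\le C\Delta$. Markov's inequality completes the proof. $\square$

**Proof of Theorem 4**

Let $z_0^*$ and $z_1^*$ be the log-quantiles under $P_0$ and under an alternative (14) with $v\le z_0^*$. We have $\Lambda_1(z_0^*;x_0)-w_n=\delta(x_0)(z_0^*-v)$, and the slope of $\Lambda_1$ is at most $2B$. Hence

$$z_0^*-z_1^*\ge\delta(x_0)(z_0^*-v)/(2B).\tag{16}$$

Alternative A gives a separation of at least $\kappa z_0^*\delta_n$. Alternative B with $v=\min\{z_0^*-1,z_n\}$ gives at least

$$\kappa\,k_0(v)^{-1/2}\{1+(z_0^*-1-z_n)_+\}.$$

The larger of these is at least $\kappa\Delta_n(z_0^*-1;1/2)$. Since $z_0^*=u_n+O(1)$, the result follows. $\square$

**Proof of Proposition 1**

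Fix $\tau$ with $1<\tau<\liminf(-\ln\beta_n)/L$, and define $v$ by $\Lambda_0(v;x_0)=\ln(\tau L)$. Then $v=\theta_0(x_0)\ln L+O(1)$ and $z_0^*-v\ge\kappa$. Define $P_n$ by (14) with $\delta(x)=(e^{-rv}-\|x-x_0\|^s)_+$. It has

$$\alpha(x)=\alpha_0(x)+\delta(x),\qquad\varepsilon(u;x)=\varepsilon_0(u)-\delta(x)\mathbf 1\{u\le e^v\},$$

which proves (i).

Where $\delta(x)>0$, we have $|\Lambda_0(v;x)-\ln(\tau L)|\le B(1+v)e^{-rv}\to0$. Thus $\bar F_0(e^v;x)\le n^{-\tau+o(1)}=o(1/n)$ uniformly on that set. The two laws agree outside $\{\delta(X)>0,\ \ln Y>v\}$, which proves (ii).

Finally $\delta(x_0)\asymp L^{-r\theta_0(x_0)}$, and (16) gives (iii). $\square$

**Proof of Corollary 1**

In the bounded setting, (4) gives $H_0(z)\ge\kappa e^{z/\theta^*}$. Restricting $X$ to $\|X-x^*\|\le z^{-1/s}$ gives $H_0(z)\le Ce^{z/\theta^*}$ for large $z$. So $(\mathcal M)$ and (7) hold, and $z_n(a)=\theta^*\ln L+O(1)$ for every $a$.

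In the other two settings, let

$$\Psi(u):=\mathbb E\exp(-e^{u-\sigma X})=\mathbb P(\sigma X+\ln\mathcal E>u),$$

with $\mathcal E$ standard exponential and independent of $X$. The set where $\theta_0\ne\theta_\infty$ is bounded above, so

$$\bar G_0(z)=\Psi\big(z/\theta_\infty+\varphi_0(z)\big)+O\big(\exp(-\kappa e^{z/B})\big),$$

and $\varphi_0$ is bounded.

For Gaussian $X$, put $y:=(u-\ln u)/\sigma$. On the one hand,

$$\Psi(u)\ge\mathbb P(X>y)\,\mathbb P(\mathcal E>u)=e^{-y^2/2+O(u)}.$$

On the other hand, Markov's inequality with exponent $p=y/\sigma$ and Stirling's formula give

$$\Psi(u)\le e^{-pu+p^2\sigma^2/2}\,\Gamma(1+p)=e^{-y^2/2+O(u)}.$$

Hence $H_0(z)=(u-\ln u)^2/(2\sigma^2)+O(z)$ with $u=z/\theta_\infty$. This implies $(\mathcal M)$ for a large $t_0$, condition (7), and

$$z_n=\theta_\infty\big(\sigma\sqrt{2L}+\tfrac12\ln L\big)+O(1).$$

For exponential-tailed $X$,

$$\mathbb P(\mathcal E>1)\,\mathbb P(X>u/\sigma)\le\Psi(u)\le Ce^{-u/\sigma}\,\mathbb E\,\mathcal E^{1/\sigma}.$$

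Thus $H_0(z)=z/\gamma+O(1)$, so $(\mathcal M)$ holds and $z_n=\gamma L/(2r\gamma+1)+O(1)$. The first alternative of (7) holds by assumption.

In each setting the stated rate follows from Theorems 1 and 2. $\square$

**Proof of Corollary 2**

Consider the first case of (i), or any case of (ii). The preceding expressions show that, for each fixed $t$, $H_0(u_n+t)=o(L)$ and eventually $u_n+t\le z_n(a)$. Since $a>s/(2s+q)$,

$$\Delta_n(u_n+t;a)=(u_n+t)\delta_n+n^{-a+o(1)}\asymp w_n\delta_n\to0.$$

Also $\Delta_n(u_n-t;1/2)\ge(u_n-t)\delta_n$. Theorems 3 and 4 give the stated rates.

In the second case of (i), $u_n-z_n\to\infty$. Hence $\Delta_n(u_n-t;1/2)\ge e^{-rz_n}\asymp L^{-r\theta^*}$ for large $n$, and Theorem 4 applies. $\square$
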